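# The Exact Order of the Error in the General Identifiability Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general identifiability problem, a causal effect is to be computed from a causal graph and an arbitrary collection of observational and experimental distributions. Existing criteria decide whether this can be done exactly. We ask how accurately it can be done when the influence of each hidden confounder on each of its children is bounded. For every graph and every collection of experiments, we determine up to constant factors the smallest worst-case error with which all causal effects can be recovered under weak confounding. It is a product of confounding strengths, selected by a rank condition. When directed edges are transitive within c-components, we determine the error of each individual effect, for all strengths, and give a formula that attains it. For individual effects in arbitrary graphs, we give a sound and complete polynomial-time algorithm that decides whether the leading-order bias can be removed. Kivva et al. (2022) proved that a c-component is identifiable from several experiments only if it is identifiable from one of them. We recover their theorem and show that its quantitative analogue fails: combining experiments can reduce the error to the product of their individual errors.

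## 1 Introduction

The causal effect identification (ID) problem asks whether an interventional distribution is determined by a causal graph and the observational distribution (Pearl, 1995). Complete algorithms for it are known (Tian and Pearl, 2003; Shpitser and Pearl, 2006; Huang and Valtorta, 2008). Bareinboim and Pearl (2012) added surrogate experiments to the input. Lee et al. (2019) allowed any collection of experiments, which gives the general identifiability (gID) problem. Kivva et al. (2022) showed that gID requires a positivity assumption and solved it under that assumption. Later work treats conditional effects (Kivva et al., 2023) and shows that do-calculus is incomplete when the inputs are arbitrary marginals (Kivva et al., 2026).

These criteria return one of two answers. A single confounder, however weak, can change the answer to "not identifiable", and the criteria then give no way to compare two sets of experiments. We study the quantity behind that answer, which we call the *identification gap*. It is the largest disagreement about the effect between two models that agree on all available distributions and respect given bounds on the strength of confounding.

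For one treatment, one outcome and one confounder, the answer is classical. The bias is controlled by the product of the confounder's influences on the two variables (Cornfield et al., 1959; Ding and VanderWeele, 2016; Assaad et al., 2021). For general graphs, Cinelli et al. (2019) developed sensitivity analysis in linear models, and Schulman and Srivastava (2016) studied how input errors propagate through an identifying formula. Polynomial programming gives numerical bounds for particular input distributions (Duarte et al., 2024) and has been used to select experiments (Maringgele and Etesami, 2026).

Another line of work obtains joint effects exactly from smaller experiments by restricting the model. It assumes additive Gaussian noise (Saengkyongam and Silva, 2020), a known factorization (Bravo-Hermsdorff et al., 2023), or an additive outcome mechanism (Kekić et al., 2025). We are not aware of earlier work that determines the order of the gap for arbitrary graphs and experiments without assumptions on functional form.

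Our contributions are the following.

- For every graph and every collection of experiments, we find the exact order of the largest gap over all causal effects, under weak confounding (Theorem 1).
- For a class of graphs that includes the front-door, instrumental variable and napkin graphs, and complete DAGs with any confounding, we find the exact order for each effect and for all strengths (Theorem 2).
- For every effect in every graph, we decide in polynomial time whether the classical product-order bias can be removed (Theorem 3).

The exact order of an individual effect in an arbitrary graph, beyond the leading order, remains open.

## 2 Preliminaries

### 2.1 Terminology

We write $[a:b]=\{a,\dots,b\}$ and use $\|\cdot\|$ for the maximum norm. The causal graph $\mathcal G$ is a DAG with observed vertices $V=[1:n]$, numbered so that every edge between them points to the larger index. Variable $i$ takes $d_i\ge2$ values. Unobserved vertices have no parents and may have any number of children, so semi-Markovian graphs are a special case.

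For $C\subseteq V$, $\mathit{Pa}(C)$ is the set of observed parents of members of $C$. The set of children of $i$ is $\mathit{Ch}(i)$. A *sink* of $C$ is a member with no child in $C$, and $\mathit{Sk}(C)$ is the set of sinks, also called the root set. Two observed vertices are *siblings* if they have a common unobserved parent. A nonempty set $C$ is *connected* if the sibling relation makes it a connected graph. The *c-components* of a set are its maximal connected subsets.

A model consists of independent, finite-valued unobserved variables $u$ and mechanisms $p_i(v,u)$. Here $p_i$ is the probability that variable $i$ takes the value $v_i$ given its observed and unobserved parents. For $A\subseteq V$, let

$$Q[A](v)=\mathbb E_u\prod_{i\in A}p_i(v,u),\qquad Q[\varnothing]=1 .$$

This is the distribution of $A$ when $V\setminus A$ is set by intervention. It depends only on the coordinates in $A\cup \mathit{Pa}(A)$, and $Q[A]\ge Q[V]=P$. We use three identities of Tian and Pearl (2003).

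- **(Q1)** If $i$ is a sink of $A$, then $\sum_{v_i}Q[A]=Q[A\setminus\{i\}]$.
- **(Q2)** If $B$ is a c-component of $A$, then $Q[B]=\prod_{i\in B}Q[A\cap[1:i]]\,/\,Q[A\cap[1:i-1]]$.
- **(Q3)** Let $X,Y\subseteq V$ be disjoint, and let $S$ consist of $Y$ and its ancestors in the subgraph on $V\setminus X$. Then $P_x(y)=\sum_{v_{S\setminus Y}}Q[S]$.

### 2.2 General identifiability

A *design* is a collection $\mathbb A$ of subsets of $V$. The available distributions are $Q[A]$ for $A\in\mathbb A$. An effect is *g-identifiable* if any two models with $P>0$ that agree on these distributions also agree on the effect.

Let $B\subseteq A$ be connected. A *hedge* for $B$ in $A$ is a connected set $C$ with $B\subsetneq C\subseteq A$ and $\mathit{Sk}(C)\subseteq B$. If there is no hedge, then $Q[B]$ can be computed from $Q[A]$ by (Q1) and (Q2). Indeed, starting from $A$, we repeatedly remove a sink outside $B$ or pass to the c-component containing $B$. This process can stop only at $B$ or at a hedge.

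**Proposition 1** (Kivva et al., 2022). *Let $\mathcal G$ be semi-Markovian and $S$ connected. Then $Q[S]$ is g-identifiable if and only if some $A\in\mathbb A$ contains $S$ and contains no hedge for $S$.*

### 2.3 The identification gap

To each edge $U\to i$ with $U$ unobserved we assign a *strength* $\varepsilon_{U,i}\in[0,1]$. We also fix a positivity constant $0<\alpha\le\prod_i(32d_i)^{-1}$.

**Definition 1.** $\mathbb M(\varepsilon)$ is the set of models on $\mathcal G$ with $P(v)\ge\alpha$ for all $v$ and

$$|p_i(v,u)-p_i(v,u')|\le\varepsilon_{U,i}\quad\text{whenever $u$ and $u'$ differ only in $U$.}\tag{1}$$

Strength $1$ imposes no restriction, and strength $0$ deletes the edge. Effects of observed variables on each other need not be small, and the unobserved variables may have any finite domains.

**Definition 2** (gap). For a causal effect $\theta$, $\operatorname{gap}(\theta)$ is the supremum of $\|\theta^{\mathcal M}-\theta^{\mathcal M'}\|$ over all $\mathcal M,\mathcal M'\in\mathbb M(\varepsilon)$ that agree on $Q[A]$ for every $A\in\mathbb A$.

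The smallest worst-case error of any estimate based on the available distributions is half the gap. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Kb$, where $K$ depends only on $\mathcal G$, $\mathbb A$, the $d_i$ and $\alpha$. In particular, $K$ does not depend on $\varepsilon$. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$.

## 3 On combining experiments

By Proposition 1, experiments that fail separately to identify a c-component also fail jointly. One might expect their joint gap to be of the order of the smallest individual gap. The following example shows that this is false.

**Example 1.** Let $X_1\to Y\leftarrow X_2$, and let $U_k$ confound $X_k$ and $Y$ for $k=1,2$. Give $U_k\to X_k$ strength $\varepsilon_k$ and leave $U_k\to Y$ unrestricted. Theorem 2 below gives these gaps for $P_{x_1,x_2}(y)$.

| Available distributions | Order of the gap |
|---|---|
| observational | $\max(\varepsilon_1,\varepsilon_2)$ |
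| $do(X_1)$ | $\varepsilon_2$ |
| $do(X_1)$ and $do(X_2)$ | $\min(\varepsilon_1,\varepsilon_2)$ |
| $do(X_1)$, $do(X_2)$ and observational | $\varepsilon_1\varepsilon_2$ |

For positive strengths, the effect is not identifiable in any row. The observational distribution is the least informative source on its own, yet adding it improves the order. The last row is attained by

$$\frac{P_{x_1}(y\mid x_2)\,P_{x_2}(y\mid x_1)}{P(y\mid x_1,x_2)} .$$

The additive version of this expression is exact in the model of Kekić et al. (2025).

### 3.1 Interactions and their weights

For a nonempty $C\subseteq V$, define the *interaction* $\phi_C$ by Möbius inversion:

$$\phi_C=\sum_{D\subseteq C}(-1)^{|C\setminus D|}\log Q[D],\qquad\text{so that}\qquad \log Q[A]=\sum_{\varnothing\ne C\subseteq A}\phi_C. \tag{2}$$

This transform is standard in cluster expansions (Kotecký and Preiss, 1986). The function $\phi_C$ depends only on the coordinates in $C\cup\mathit{Pa}(C)$.

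**Definition 3** (weight). A *confounding tree* on $C$ is a spanning tree of $C$ in which each edge is labelled by a common unobserved parent of its endpoints. Its weight is

$$\prod_{i\in C}\min\{\varepsilon_{U,i}:\ U\text{ labels an edge at }i\}.$$

The weight $w(C)$ is the largest weight of a confounding tree on $C$. Singletons have weight $1$, and disconnected sets have weight $0$.

If all strengths equal a number $\varepsilon$, then $w(C)=\varepsilon^{|C|}$ for every connected $C$ with $|C|\ge2$.

**Lemma 1.** *In every model of $\mathbb M(\varepsilon)$, $\|\phi_C\|\lesssim w(C)$.*

### 3.2 Masks

Several interactions can cancel in every available distribution without cancelling in the target. The following families collect sets whose interactions can imitate each other. For $T\subseteq V$, let

$$\mathcal F_T=\{C\text{ connected}:\ \mathit{Sk}(C)\subseteq T\subseteq C\cup\mathit{Pa}(C)\}.$$

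The largest vertex of $C\cup\mathit{Pa}(C)$ is a sink of $C$. Hence every member of $\mathcal F_T$ contains $\max T$.

**Definition 4** (mask). For $a\in\mathbb R^{\mathcal F_T}$, write $a(B)=\sum_{C\subseteq B}a_C$. The vector $a$ is a *mask for $S$* if

$$a(A)=0\ \text{ for all }A\in\mathbb A,\qquad a(S)\neq0 .$$

Its weight is $\min\{w(C):a_C\ne0\}$. Let $\tau(S)$ be the largest weight of a mask for $S$ over all $T$, or $0$ if there is no mask. Let $\tau^*=\max_S\tau(S)$.

Any nonzero $a$ has $a(S)\ne0$ when $S$ is a minimal set in its support. Thus $\tau^*$ is given by a rank condition. It is the largest $t$ such that, for some $T$, the vectors

$$\big(\mathbf 1[C\subseteq A]\big)_{A\in\mathbb A},\qquad C\in\mathcal F_T,\quad w(C)\ge t,\tag{3}$$

are linearly dependent, and it is $0$ if there is no such $t$. The number of these vectors can be exponential in $n$.

In Example 1, $\mathcal F_{\{Y\}}$ consists of $\{Y\}$, $\{X_1,Y\}$, $\{X_2,Y\}$ and $\{X_1,X_2,Y\}$. Their weights are $1$, $\varepsilon_1$, $\varepsilon_2$ and $\varepsilon_1\varepsilon_2$. The two experiments admit the mask $(1,-1,-1,0)$ for $\{Y\}$. Once the observational distribution is added, every such mask is a multiple of $(1,-1,-1,1)$.

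## 4 The order of the gap

In this section we state our results. Theorem 1 is proved in Section 5. The lemmas and the remaining statements are proved in Appendix A.

### 4.1 All causal effects

**Theorem 1.** *Let $\mathcal G$ and $\mathbb A$ be arbitrary.*

*(a) For all strengths and all $S\subseteq V$, $\operatorname{gap}(Q[S])\gtrsim\tau(S)$.*

*(b) There is a constant $\varepsilon_0>0$ with the following property. If $\varepsilon_{U,i}\,\varepsilon_{U,k}\le\varepsilon_0$ for every $U$ and every two distinct children $i,k$ of $U$, then*

$$\max_{S\subseteq V}\operatorname{gap}(Q[S])\asymp\tau^* .$$

By (Q3), part (b) gives the order of the largest gap over all effects $P_x(y)$. The strengths may have unrelated orders of magnitude. Each confounder may also act without restriction on one of its children, as in Example 1.

**Remark 1.** Part (a) contains the necessary part of Proposition 1, even for binary observed variables. Suppose $S$ is connected and each $A\in\mathbb A$ that contains $S$ contains a hedge for $S$. The family $\mathcal H\subseteq\mathcal F_S$ consisting of $S$ and its hedges is closed under unions. By Möbius inversion, some $a$ supported on $\mathcal H$ has $a(S)=1$ and $a(C)=0$ for every hedge $C$.

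For $A\in\mathbb A$, the sum $a(A)$ either has no nonzero term or equals $a(C)$ for the largest hedge $C$ in $A$. So $a$ is a mask for $S$, and $\tau(S)=1$ when all strengths are $1$.

A *confounding path* is a confounding tree that is a path.

**Corollary 1** (observational data). *If $\mathbb A=\{V\}$, then $\tau^*$ is the largest weight of a confounding path from a variable to one of its children, or $0$ if there is none.*

This is a quantitative form of the criterion of Tian and Pearl (2002). For a common small strength $\varepsilon$, the largest gap is of order $\varepsilon^h$, where $h$ is the number of observed vertices on the shortest such path.

**Corollary 2** (small experiments). *Let all strengths equal $\varepsilon<1$. If $\mathbb A$ contains every $A$ with $|V\setminus A|\le r$, then $\tau^*\le\varepsilon^{r+2}$ for every graph. Conversely, for a complete DAG with a confounder of all variables, every design with fewer than $\sum_{l\le r}\binom{n-1}{l}$ members has $\tau^*\ge\varepsilon^{r+1}$.*

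### 4.2 Individual effects in flat graphs

**Definition 5.** $\mathcal G$ is *flat* if $\mathit{Sk}(D)=\mathit{Sk}(C)$ for all connected sets $C,D$ with $\mathit{Sk}(C)\subseteq D\subseteq C$.

A graph is flat if its directed edges are transitive within each c-component of $V$. In that case each non-sink of a connected set $C$ has a child in $\mathit{Sk}(C)$, and so it cannot be a sink of $D$. This covers complete DAGs with any confounding. It also covers every graph in which no c-component contains a directed path with two edges, such as the front-door, instrumental variable and napkin graphs.

**Theorem 2.** *If $\mathcal G$ is flat, then for every design, all strengths in $[0,1]$ and every $S\subseteq V$,*

$$\operatorname{gap}(Q[S])\asymp\tau(S).$$

*This order is attained by a product of powers of g-identifiable factors $Q[B]$, whose exponents are found by solving linear systems.*

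The formula is Equation (9). Bravo-Hermsdorff et al. (2023) use products of powers of regime densities for exact identification in factor models.

Adding directed edges can only enlarge the gap. Hence Theorem 2, applied to a transitive completion, also gives an upper bound for every graph and all strengths.

### 4.3 An algorithm for the leading order

We now let $\mathcal G$ be arbitrary and set all strengths equal to $\varepsilon$. The classical bias from one confounder is then of order $\varepsilon^2$. Algorithm 1 decides whether a design can remove bias of this order from a given effect.

> **Algorithm 1: Leading order**
>
> **Input:** $S$, $\mathbb A$, $\mathcal G$.
>
> 1. If some $j\in S$ lies in no $A\in\mathbb A$, return **Constant**.
> 2. For each $j\in S$:
>    - (a) For $k=j$ and for each sibling $k<j$ of $j$, let $c_k=(\mathbf 1[k\in A])_{A\in\mathbb A:\,j\in A}$.
>    - (b) Let $\Lambda$ be the set of siblings of $j$ that are parents of $j$.
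>    - (c) Go through the other siblings $i<j$ in decreasing order. Add $i$ to $\Lambda$ if $c_i\in\operatorname{span}\{c_k:k\in\Lambda\cap\mathit{Ch}(i)\}$.
>    - (d) If some $a\in\mathbb R^{\Lambda\cup\{j\}}$ has $\sum_k a_kc_k=0$ and $\sum_k a_k\mathbf 1[k\in S]\ne0$, return **Quadratic**.
> 3. Return **Higher**.

The algorithm performs at most a constant times $n^2$ rank computations, on 0–1 matrices with at most $|\mathbb A|+1$ rows and $n$ columns.

**Theorem 3.** *Algorithm 1 is sound and complete. If it returns **Constant**, **Quadratic** or **Higher**, then, respectively,*

$$\operatorname{gap}(Q[S])\asymp1,\qquad \operatorname{gap}(Q[S])\asymp\varepsilon^2,\qquad \operatorname{gap}(Q[S])\lesssim\varepsilon^3 .$$

**Example 2.** Let $1\to2\to3\to4$, and let each of $1,2,3$ share a separate confounder with $4$. Take $\mathbb A=\{V\}$ and $S=\{2,3,4\}$. For $j=4$, all $c_k$ are equal and $\Lambda=\{1,2,3\}$. The choice $a_4=1$, $a_1=-1$ shows that the gap is of order $\varepsilon^2$.

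On the other hand, a mask for $S$ must use a subset of $S$ and a set containing $1$. If the latter has at most two elements, it is $\{1,4\}$, so $\{1,4\}\subseteq T\subseteq\{1,3,4\}$. The only subset of $S$ in such an $\mathcal F_T$ is $S$ itself. Hence $\tau(S)\le\varepsilon^3$, and flatness cannot be dropped from Theorem 2.

Finally, the results on individual effects extend to marginal effects.

**Proposition 2.** *Let $X,Y,S$ be as in (Q3), and suppose all $d_i\ge4$. Then Theorems 1(a), 2 and 3 hold with $\operatorname{gap}(P_x(y))$ in place of $\operatorname{gap}(Q[S])$.*

**Remark 2.** Our proofs give stable upper bounds. If the available distributions of two models differ by at most $\delta$, each bound increases by $O(\delta)$. So, given $m$ samples from each experimental setting, a minimum-distance fit in $\mathbb M(\varepsilon)$ attains the stated orders up to an additional expected error $O(m^{-1/2})$.

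## 5 Main result: Theorem 1

### Lower bound

A *witness of size $t$ for $S$* is a pair of models on $\mathcal G$ with observed values in $\{-1,1\}$ such that:

- both satisfy (1), and all their mechanisms are at least $1/8$;
- they agree on $Q[A]$ for every $A\in\mathbb A$;
- their values of $Q[S]$ differ by at least $t$ at some point.

**Lemma 2.** *A witness of size $t$ for $S$ implies $\operatorname{gap}(Q[S])\gtrsim t$. Under the assumptions of Proposition 2, it also implies $\operatorname{gap}(P_x(y))\gtrsim t$.*

As in Kivva et al. (2022), we construct two models whose difference is governed by a linear system. Our construction uses parity perturbations, which Evans (2018) used to compute the dimension of marginal models.

**Lemma 3.** *Let the observed variables take values in $\{-1,1\}$, and let $q_i\ge1/4$ be mechanisms that do not depend on $u$. Let $\mathcal K$ be a nonempty family of pairwise intersecting connected sets. For each $C\in\mathcal K$, let $f_C$ be a function of the coordinates in $C\cup\mathit{Pa}(C)$ such that $\sum_{v_i}q_if_C=0$ for every sink $i$ of $C$.*

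*Then there is $\gamma>0$, independent of $\varepsilon$, with the following property. For $t=\min_{C\in\mathcal K}w(C)$, some model satisfying (1), with all $p_i\ge1/8$, has*

$$Q[A]=\Big(1+\gamma t\sum_{C\in\mathcal K,\ C\subseteq A}f_C\Big)\prod_{i\in A}q_i\qquad\text{for all }A\subseteq V. \tag{4}$$

Let $a\in\mathbb R^{\mathcal F_T}$ be a mask for $S$ of weight $\tau(S)$. If there is no mask, there is nothing to prove. There are finitely many choices of $S$, $T$ and the support of $a$, and we fix one vector for each choice in advance.

Let $\chi_T=\prod_{i\in T}v_i$. We apply Lemma 3 to the support of $a$, whose members all contain $\max T$, with $q_i=1/2$ and $f_C=a_C\chi_T$. Its hypotheses hold by the definition of $\mathcal F_T$. We obtain

$$Q[A]=2^{-|A|}\big(1+\gamma\,\tau(S)\,a(A)\,\chi_T\big).$$

This model and the model of independent fair signs form a witness of size $\gtrsim\tau(S)$. Lemma 2 proves part (a), and with it the lower bound in part (b).

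### Upper bound

Take two models in $\mathbb M(\varepsilon)$, and mark the second with primes. Put

$$\delta=\max_{A\in\mathbb A}\|Q[A]-Q'[A]\|,\qquad g_C=\phi_C-\phi'_C,\qquad N=\max_C\|g_C\|.$$

By (2), it suffices to prove $N\lesssim\tau^*+\delta$. The hypothesis of (b) gives $w(C)\le\varepsilon_0$ whenever $|C|\ge2$. The implicit constants below do not depend on $\varepsilon_0$, which we choose at the end.

**Linearizing the normalization constraints.** Let $i$ be a sink of $D$, and put

$$L_D=\log\frac{Q[D]}{Q[D\setminus\{i\}]}=\sum_{B:\ i\in B\subseteq D}\phi_B .$$

The denominator does not depend on $v_i$, so (Q1) gives $\sum_{v_i}e^{L_D}=\sum_{v_i}e^{L'_D}=1$. Subtracting these equations, we get

$$\sum_{v_i}\rho_D\,(L_D-L_D')=0,\qquad\text{where }\ \rho_D=\int_0^1e^{sL_D+(1-s)L'_D}\,ds .$$

Write $\rho_i=\rho_{\{i\}}$. This function takes values in $[\alpha,1]$ and depends only on $i$ and its parents. By Lemma 1, $\|L_D-\phi_{\{i\}}\|\lesssim\varepsilon_0$ in both models, so $\|\rho_D-\rho_i\|\lesssim\varepsilon_0$.

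Define the averaging operator

$$R_if=\sum_{v_i}\rho_if\Big/\sum_{v_i}\rho_i .$$

Since $\|L_D-L_D'\|\lesssim N$, we have $\|R_i(L_D-L_D')\|\lesssim\varepsilon_0N$. A sink $i$ of $C$ is a sink of every $D$ with $i\in D\subseteq C$, and $g_C$ is the alternating sum of $L_D-L_D'$ over these $D$. Therefore

$$\|R_i\,g_C\|\lesssim\varepsilon_0N\qquad\text{for every sink $i$ of $C$.}\tag{5}$$

**A triangular system.** Let $E_k$ denote uniform averaging over $v_k$, and let

$$\Pi_T=\prod_{k\in T}(I-E_k)\prod_{k\notin T}E_k .$$

These projections sum to the identity. We order the subsets of $V$ by the value of $\sum_{k\in T}2^k$. Put $N_T=\max_C\|\Pi_Tg_C\|$ and $N_{>T}=\max_{T'>T}N_{T'}$, with $N_{>V}=0$. We claim that

$$\|\Pi_Tg_C\|\lesssim\varepsilon_0N+N_{>T}\qquad\text{for every }C\notin\mathcal F_T.\tag{6}$$

If $C$ is disconnected, then $g_C=0$ by Lemma 1. If $T\not\subseteq C\cup\mathit{Pa}(C)$, then $\Pi_Tg_C=0$. In the remaining case, $C$ has a sink $i\notin T$. We have $\Pi_T=\Pi_TE_i$, $E_i=R_iE_i$ and $I-E_i=\sum_{T'\ni i}\Pi_{T'}$. Hence

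$$\Pi_Tg_C=\Pi_TR_i\,g_C-\sum_{T'\ni i}\Pi_TR_i\,\Pi_{T'}g_C .$$

The first term is bounded by (5). For $k>i$, the function $\rho_i$ does not depend on $v_k$, so $R_i$ commutes with $E_k$. A term of the sum therefore vanishes unless $T'$ and $T$ agree above $i$. When they do agree, $i\in T'\setminus T$ implies $T'>T$. This proves (6).

**Using the rank condition.** For $A\in\mathbb A$, Equation (2) and the bound $Q[A],Q'[A]\ge\alpha$ give $\sum_{C\subseteq A}\Pi_Tg_C=O(\delta)$. Terms with $C\notin\mathcal F_T$ are bounded by (6). Terms with $w(C)\le\tau^*$ are $O(\tau^*)$ by Lemma 1. Consequently, at every $v$ and for every $A\in\mathbb A$,

$$\sum_{C\in\mathcal F_T:\ w(C)>\tau^*}\mathbf 1[C\subseteq A]\;\Pi_Tg_C(v)=O\big(\tau^*+\delta+\varepsilon_0N+N_{>T}\big).$$

By (3), the columns of this linear system are independent. Only finitely many matrices can occur, so they have left inverses of bounded norm. Each unknown thus obeys the same bound as the right-hand side. Combined with the bounds on the other terms, this gives

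$$N_T\lesssim\tau^*+\delta+\varepsilon_0N+N_{>T}.$$

Downward induction on $T$, together with $N\le\sum_TN_T$, yields $N\le K(\tau^*+\delta+\varepsilon_0N)$ for a constant $K\ge 1$ independent of $\varepsilon_0$. Taking $\varepsilon_0=1/(2K)$ gives $N\le2K(\tau^*+\delta)$. This completes the proof of Theorem 1. ∎

## 6 Conclusion

We determined how accurately a collection of experiments recovers all causal effects under weak confounding. The order of the error is a product of confounding strengths selected by a rank condition, and it can be much smaller than the error of the best single experiment. For individual effects, we found the exact order in flat graphs and gave a complete algorithm for the leading order in all graphs. Higher orders for individual effects in non-flat graphs remain open, as does the dependence of the constants on the size of the graph.

# Appendix

## A Technical proofs

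### A.1 Technical lemmas

**Proof of Lemma 1.** For singletons the claim follows from $\alpha\le Q\le1$. Let $|C|\ge2$ and fix $v$. We first note that

$$w(D\cup D')\ge w(D)\,w(D')\qquad\text{if }D\cap D'\ne\varnothing.\tag{7}$$

To see this, take the union of two optimal trees. At a shared vertex, the minimum of the two factors is at least their product. Deleting edges to obtain a spanning tree does not decrease any factor.

*Cumulants.* Let $\kappa_D$ be the joint cumulant of the random variables $p_i(v,u)$, $i\in D$. We show that $|\kappa_D|\lesssim w(D)$, which is clear for singletons.

Let $\mathbb E_U$ denote averaging over the unobserved variable $U$. Decompose $p_i=\sum_Jp_{i,J}$, where $J$ ranges over sets of unobserved parents of $i$ and

$$p_{i,J}=\prod_{U\in J}(I-\mathbb E_U)\prod_{U\notin J}\mathbb E_U\;p_i .$$

The term $p_{i,J}$ depends only on the unobserved variables in $J$. By (1), $\|p_{i,J}\|\le2^{|J|}\varepsilon_{U,i}$ for every $U\in J$.

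By multilinearity, $\kappa_D$ is a sum of joint cumulants of families $(p_{i,J_i})_{i\in D}$. A joint cumulant vanishes if its arguments split into two independent groups. So a term is nonzero only if the relation $J_i\cap J_k\ne\varnothing$ connects $D$. In that case, choose a spanning tree for this relation and label each edge by an element of the corresponding intersection. The term is $O(\prod_i\|p_{i,J_i}\|)$, which is at most a constant times the weight of this confounding tree.

*From cumulants to interactions.* Write $e^{\phi_C}=F_0/F_1$, where $F_0$ and $F_1$ are the products of $Q[D]$ over $D\subseteq C$ with $|C\setminus D|$ even and odd, respectively. Both lie in $[\alpha^{2^n},1]$, so $|\phi_C|\lesssim|F_0-F_1|$.

The moment–cumulant formula expresses $Q[D]$ as the sum, over partitions of $D$, of the products of the cumulants of the blocks. We use it to regard $F_0-F_1$ as a polynomial in the indeterminates $\kappa_D$.

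Split $C$ into nonempty parts $C_1,C_2$, and set to zero every $\kappa_D$ for which $D$ meets both parts. Then $Q[D]=Q[D\cap C_1]\,Q[D\cap C_2]$ as polynomials. Each such factor occurs equally often in $F_0$ and $F_1$, so $F_0-F_1$ vanishes identically.

Hence, for every split, every monomial of $F_0-F_1$ contains a factor $\kappa_D$ that crosses it. Starting from any factor, we can therefore list distinct factors whose sets cover $C$, each meeting the union of the preceding ones. By (7), their product is $O(w(C))$. The remaining factors are bounded. ∎

**Proof of Lemma 2.** Partition the $d_i$ values of variable $i$ into two nonempty blocks. Choose the block according to the binary model, and choose the value uniformly within the block. In both models, this multiplies $p_i$ by the same factor in $[1/d_i,1]$, which does not depend on $u$. The new models lie in $\mathbb M(\varepsilon)$ and agree on the available distributions. Their values of $Q[S]$ differ by $\gtrsim t$.

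For the second claim, let the binary models differ in $Q[S]$ by at least $t$ at $v^*$. For each $k\in S\setminus Y$, choose a child $\operatorname{ch}(k)\in S$. In both models, append to each variable a sign $z_i$. For $i\notin S$ it is fair. For $i\in S$ it has conditional mean

$$\tfrac12\,\mathbf 1[v_i=v_i^*]\prod_{k:\ \operatorname{ch}(k)=i}z_k .$$

This multiplies $p_i$ by a common factor in $[1/4,1]$ that does not depend on $u$.

Intervene on $X$ with the values in $v^*$ and arbitrary signs. Averaging the $z_i$ in decreasing order of $i$ shows that $\prod_{i\in Y}z_i$ has mean $2^{-|S|}Q[S](v^*)$. The two distributions of $Y$ therefore differ by $\gtrsim t$. Finally, distribute the four symbols $(v_i,z_i)$ over the $d_i\ge4$ values as above. The resulting models have $P\ge\prod_i(32d_i)^{-1}\ge\alpha$. ∎

**Proof of Lemma 3.** The function $f_C\prod_{i\in C}q_i$ depends only on $C\cup\mathit{Pa}(C)$ and sums to zero over each sink of $C$. Its expansion in parity functions therefore has the form

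$$f_C\prod_{i\in C}q_i=\sum_{T:\ C\in\mathcal F_T}\beta_{C,T}\,\chi_T .$$

Index the terms of all these expansions by $\ell=(C,T)$, and let $L$ be their number.

Fix $\ell=(C,T)$. Each vertex of the symmetric difference $C\triangle T$ has a child in $C$, and we assign it to one such child. Let $\mu_{\ell,i}$ be the product of the variables assigned to $i$. Then $\chi_T=\prod_{i\in C}v_i\mu_{\ell,i}$, and $\mu_{\ell,i}$ depends only on the parents of $i$.

Choose a confounding tree on $C$ of weight $w(C)=\prod_{i\in C}\eta_{\ell,i}$. Here $\eta_{\ell,i}$ is the factor at $i$ in Definition 3, and it is $1$ for a singleton. For each tree edge $e$, add an independent fair sign $\sigma_{\ell,e}$ as a coordinate of the unobserved variable that labels $e$.

Choose $\gamma>0$ with $\gamma|\beta_\ell|\le(8L)^{-n}$ for all $\ell$. Since $t\le w(C)$, there are numbers $b_{\ell,i}$ with $|b_{\ell,i}|\le\eta_{\ell,i}/(8L)$ and $\prod_{i\in C}b_{\ell,i}=\gamma t\beta_\ell$. Define

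$$p_i=q_i+\sum_{\ell=(C,T):\ i\in C}b_{\ell,i}\,v_i\,\mu_{\ell,i}\prod_{e\ni i}\sigma_{\ell,e}.$$

This function sums to one over $v_i$ and is at least $1/8$. Changing $U$ affects only the terms whose tree has an edge at $i$ labelled $U$. For these terms $\eta_{\ell,i}\le\varepsilon_{U,i}$, so (1) holds.

Now expand $\mathbb E\prod_{i\in A}p_i$. Each $i\in A$ selects either $q_i$ or one term $\ell$. The expectation vanishes unless, for every $\ell$ and every edge of its tree, both endpoints select $\ell$ or neither does. Thus each $\ell=(C,T)$ is selected by all of $C$ or by no vertex.

Any two members of $\mathcal K$ intersect, so at most one $\ell$ is selected. It must have $C\subseteq A$, and it contributes $\gamma t\beta_\ell\chi_T\prod_{i\in A\setminus C}q_i$. Summing these contributions gives (4). ∎

### A.2 Proofs of Section 4

**Proof of Corollary 1.** Let $C$ be the vertex set of a confounding path from $k$ to a child of $k$, and put $T=C\setminus\{k\}$. Both $T$ and $C$ belong to $\mathcal F_T$, and both have at least the weight of the path. The vector with $a_T=1$ and $a_C=-1$ is a mask for $T$.

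Conversely, every mask has $a(V)=0$, so its support contains two distinct sets $C,C'\in\mathcal F_T$. We claim that one of them contains a directed edge. Otherwise all their vertices are sinks, and $C\cup C'\subseteq T$. Let $i=\max(C\triangle C')$, say $i\in C\setminus C'$. Since $T\subseteq C'\cup\mathit{Pa}(C')$, the vertex $i$ has a child in $C'$. By the maximality of $i$, this child also lies in $C$, which is a contradiction.

So one of the two sets, say $C$, contains an edge $k\to l$. The path from $k$ to $l$ in an optimal tree on $C$ has weight at least $w(C)$, and hence at least the weight of the mask. ∎

**Proof of Corollary 2.** A mask of weight greater than $\varepsilon^{r+2}$ uses only sets of size at most $r+1$. All of them contain $j=\max T$. For $Z\subseteq V\setminus\{j\}$ with indicator vector $z$,

$$a(V\setminus Z)=\sum_Ca_C\prod_{i\in C\setminus\{j\}}(1-z_i).$$

This multilinear polynomial has degree at most $r$ and vanishes whenever $|Z|\le r$. It is therefore zero, so $a=0$, which is a contradiction.

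In the second statement, every set containing $n$ belongs to $\mathcal F_{\{n\}}$. There are $\sum_{l\le r}\binom{n-1}{l}$ such sets of size at most $r+1$, and each has weight at least $\varepsilon^{r+1}$. If $\mathbb A$ has fewer members, their vectors in (3) are dependent. ∎

**Proof of Theorem 2.** The lower bound is Theorem 1(a). For nonempty $H\subseteq V$, let $\mathcal K_H$ be the family of connected sets $C$ with $\mathit{Sk}(C)=H$. Then $\mathcal K_H\subseteq\mathcal F_H$, and $\mathcal K_H$ is closed under unions. Put

$$\Phi_H(A)=\sum_{C\in\mathcal K_H,\ C\subseteq A}\phi_C .$$

Disconnected sets have zero interaction, so $\log Q[S]=\sum_H\Phi_H(S)$.

We first compute $\Phi_H(A)$ from $Q[A]$. If no member of $\mathcal K_H$ lies in $A$, it is zero. Otherwise let $B$ be the largest such member. By flatness, the members of $\mathcal K_H$ in $A$ are exactly the connected sets $C$ with $H\subseteq C\subseteq B$. Inclusion–exclusion in (2) gives

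$$\Phi_H(A)=\sum_{J\subseteq H}(-1)^{|J|}\log Q[B\setminus J].\tag{8}$$

By flatness again, a hedge for $B$ in $A$ would have sink set $H$, contradicting the maximality of $B$. Hence $Q[B]$ is computed from $Q[A]$ as in Section 2.2, and each $Q[B\setminus J]$ follows by (Q1). These computations use a bounded number of sums, products and quotients of quantities in $[\alpha,1]$. So $\Phi_H(A)$ is a Lipschitz function of $Q[A]$.

No mask for $S$ is supported on $\{C\in\mathcal K_H:w(C)>\tau(S)\}$. By linear duality, there are numbers $\lambda_{H,A}$ such that

$$\sum_{A\in\mathbb A}\lambda_{H,A}\,\mathbf 1[C\subseteq A]=\mathbf 1[C\subseteq S]\qquad\text{for all }C\in\mathcal K_H\text{ with }w(C)>\tau(S).$$

Only finitely many such systems occur as $\varepsilon$ varies, so we can take the solutions to be bounded. Define

$$\widehat Q[S]=\exp\Big(\sum_H\sum_{A\in\mathbb A}\lambda_{H,A}\,\Phi_H(A)\Big).\tag{9}$$

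By (8), this is a product of powers of g-identifiable factors. In $\log\widehat Q[S]-\log Q[S]$, every interaction of weight greater than $\tau(S)$ has coefficient zero. Lemma 1 now gives $\|\widehat Q[S]-Q[S]\|\lesssim\tau(S)$ in every model of $\mathbb M(\varepsilon)$. ∎

**Proof of Theorem 3.** We abbreviate the sets $\{j\}$ and $\{k,j\}$ to $j$ and $kj$ in subscripts.

*Lower bounds.* If $j\in S$ lies in no $A\in\mathbb A$, the indicator of the set $\{j\}$ is a mask for $S$ of weight $1$. Theorem 1(a) settles the case **Constant**.

Suppose that step 2(d) finds a vector $a$ for some $j$. Let $\Lambda_0=\Lambda\setminus\mathit{Pa}(j)$. For each $i\in\Lambda_0$, step 2(c) provides a relation

$$c_i=\sum_{k\in\Lambda\cap\mathit{Ch}(i)}\lambda_{ik}\,c_k .\tag{10}$$

For $k\in\Lambda$ in increasing order, define a function of the parents of $k$ by

$$h_k=a_k+\sum_{i\in\Lambda_0\cap\mathit{Pa}(k)}\lambda_{ik}\,m_i\,v_i,$$

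and choose a number $m_k>2\|h_k\|$.

Let $q_i=\frac12(1+v_ih_i/m_i)$ for $i\in\Lambda_0$, so that $\sum_{v_i}q_i\,m_iv_i=h_i$. Let all other $q_i$ equal $1/2$. Set

$$f_j=v_ja_j,\qquad f_{kj}=v_jh_k\ \ (k\in\Lambda\setminus\Lambda_0),\qquad f_{ij}=v_j(h_i-m_iv_i)\ \ (i\in\Lambda_0).$$

These functions satisfy the hypotheses of Lemma 3, with $t\ge\varepsilon^2$. For a set $B$ that does not contain $j$, $\sum_{C\subseteq B}f_C=0$. For a set $B$ that contains $j$,

$$v_j\sum_{C\subseteq B}f_C=\sum_ka_k\mathbf 1[k\in B]+\sum_{i\in\Lambda_0}m_iv_i\Big(\sum_{k\in\Lambda\cap\mathit{Ch}(i)}\lambda_{ik}\mathbf 1[k\in B]-\mathbf 1[i\in B]\Big).$$

For $B\in\mathbb A$, the right-hand side vanishes by step 2(d) and (10). For $B=S$, it has a nonzero constant term. Hence the model from Lemma 3 and the model with mechanisms $q_i$ form a witness of size $\gtrsim\varepsilon^2$, and Lemma 2 applies.

*Upper bounds.* Take two models, define $\delta$ and $g_C$ as in Section 5, and put $\xi=\delta+\varepsilon^3$. For $j\in A\in\mathbb A$, the sum of $\phi_C$ over $C\subseteq A$ with $\max C=j$ equals

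$$\log Q[A\cap[1:j]]-\log Q[A\cap[1:j-1]].$$

Both factors are marginals of $Q[A]$ by (Q1). By Lemma 1, sets with at least three elements contribute $O(\varepsilon^3)$. With the vectors of step 2(a), we obtain

$$g_j\,c_j+\sum_{k<j,\ k\text{ a sibling of }j}g_{kj}\,c_k=O(\xi).\tag{11}$$

In particular,

$$\|g_j\|\lesssim\delta+\varepsilon^2\qquad\text{for every $j\in V$ that lies in some }A\in\mathbb A.\tag{12}$$

Together with (2) and Lemma 1, this proves the upper bound in the case **Quadratic**.

Now suppose the algorithm returns **Higher**. Fix $j\in S$ and its final set $\Lambda$. We show, by downward induction on $i$, that $\|g_{ij}\|\lesssim\xi$ for every sibling $i<j$ outside $\Lambda$.

Such an $i$ is not a parent of $j$. So $g_j$ does not depend on $v_i$, and $g_{kj}$ can depend on $v_i$ only if $k=i$ or $k\in\mathit{Ch}(i)$. Apply $I-E_i$ to (11), and use the induction hypothesis for the children of $i$ outside $\Lambda$. This gives

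$$(I-E_i)g_{ij}\;c_i+\sum_{k\in\Lambda\cap\mathit{Ch}(i)}(I-E_i)g_{kj}\;c_k=O(\xi).$$

The set $\Lambda\cap\mathit{Ch}(i)$ was already final when the algorithm examined $i$. Since $i$ was not added, $c_i$ is outside the span of the other vectors in this equation. Therefore $\|(I-E_i)g_{ij}\|\lesssim\xi$.

It remains to bound $E_ig_{ij}$. As $i$ is a sink of $\{i,j\}$, (Q1) gives $\sum_{v_i}Q[\{i\}]\,e^{\phi_{ij}}=1$. Since $\phi_{ij}=O(\varepsilon^2)$, it follows that $\sum_{v_i}Q[\{i\}]\,\phi_{ij}=O(\varepsilon^4)$. The same holds in the second model. Moreover $c_i\neq0$, so (12) applies to $i$. Subtracting the two relations gives

$$\sum_{v_i}Q[\{i\}]\,g_{ij}=O\big(\varepsilon^4+\varepsilon^2(\delta+\varepsilon^2)\big)=O(\xi).$$

The left-hand side differs from $E_ig_{ij}$ by at most $\|(I-E_i)g_{ij}\|$. Hence $\|g_{ij}\|\lesssim\xi$, which completes the induction.

Equation (11) now reads $g_jc_j+\sum_{k\in\Lambda}g_{kj}c_k=O(\xi)$. Step 2(d) found no vector $a$, so some linear functional maps $c_k$ to $\mathbf 1[k\in S]$ for all $k\in\Lambda\cup\{j\}$. Applying it gives $g_j+\sum_{k\in\Lambda\cap S}g_{kj}=O(\xi)$.

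All other $g_C$ with $\max C=j$ are $O(\xi)$. Summing over $j\in S$ and using (2), we conclude that $\|Q[S]-Q'[S]\|\lesssim\delta+\varepsilon^3$. ∎

**Proof of Proposition 2.** The upper bounds carry over by (Q3). Each lower bound was proved by constructing a witness for $S$, so it carries over by the second part of Lemma 2. ∎
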